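# Convex Loss Functions for Learning Optimal Policies: An Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification can be solved by minimizing the expectation of a convex loss and decoding the result. No such loss is known for optimal control of a Markov decision process. We prove that none exists. We allow any convex loss of the scores assigned to the states of a complete trajectory, any finite score dimension, any dependence on actions and rewards, and any decoder. We assume only that the risk has a nonempty bounded set of minimizers on finite, nondegenerate problems. For every such loss, some decision process has a risk minimizer that gives identical scores to two states with no optimal action in common. This happens already with two stages, two actions and uniform exploration, and it rules out excess risk bounds over finite processes. The result is sharp in two directions: a non-convex loss is exactly consistent, and a strongly convex loss is consistent up to any prescribed positive bias.

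## 1. Introduction

Much of supervised learning rests on one reduction: assign scores to each input, minimize the average of a convex loss, and decode the scores into a decision. For classification, many such losses are Fisher consistent, meaning that every population minimizer decodes to an optimal rule (Bartlett et al., 2006; Tewari & Bartlett, 2007). It is natural to ask for the same reduction in reinforcement learning.

Several lines of work approach this goal. The squared Bellman residual is non-convex, and estimating it without bias requires two independent successors of a state (Baird, 1995; Sutton & Barto, 2018). Corrections introduce an inner maximization (Antos et al., 2008; Dai et al., 2018) or use pairs of transitions (Feng et al., 2019). The linear program of Manne (1960) leads to convex Q-learning (Lu et al., 2021) and logistic Q-learning (Bas-Serrano et al., 2021). There, expectations appear inside constraints or nonlinear functions, so the objective is not an average of per-sample losses.

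The closest negative results concern dynamic treatment regimes, where one maximizes a surrogate of the value. Zhao et al. (2015) proposed a concave surrogate that trains all stages together. Laha et al. (2024) gave inconsistency results for it and for smooth, strictly concave margin-based surrogates. They asked whether any concave surrogate is consistent, and suspected that none is. Laha et al. (2025) treated smooth, permutation equivariant surrogates based on relative margins. These results fix the score dimension and the decoder, and the reward enters only as a multiplicative weight. Their scores may depend on the whole history.

Earlier work therefore excludes particular families. It leaves room for nonsmooth losses, auxiliary outputs, other uses of the reward, and nonlinear decoders.

In this paper, we answer the question for scores that are functions of the state, as value functions and Markov policies are. Our contributions are as follows:

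- We prove that no convex loss with bounded minimizers is Fisher consistent, for any score dimension and any decoder. No smoothness, strict convexity or symmetry is assumed.
- We deduce that no such loss has an excess risk bound over finite decision processes. In a fixed dimension, the bias cannot tend to zero while the other constants in the bound stay fixed.
- We show that the obstruction disappears if one gives up convexity or accepts an arbitrarily small bias.

## 2. Preliminaries

### 2.1 Decision Model

Fix a horizon $H\ge2$ and actions $[K]=\{1,\dots,K\}$ with $K\ge2$. A Markov decision process (MDP) has disjoint countable state sets $\mathcal S_1,\dots,\mathcal S_H$, an initial distribution on $\mathcal S_1$, transitions between consecutive sets, and rewards in $[0,1]$. Unreachable states are discarded.

The data are complete trajectories $(s_h,a_h,r_h)_{h\le H}$ with uniformly random actions. The regret $\operatorname{Reg}(\pi)$ of a policy is the optimal expected total reward minus that of $\pi$.

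### 2.2 Risk Minimization

Fix a dimension $d$ and nonempty closed convex sets $C_1,\dots,C_H\subseteq\mathbb R^d$. A *score function* $f$ maps each $\mathcal S_h$ into $C_h$. Its coordinates may hold action values, policy logits, or any auxiliary outputs. A *loss* is a measurable function
$$\ell:(\mathbb R^d)^H\times([K]\times[0,1])^H\to[0,\infty),$$
and its risk is
$$R_\ell(f)=\mathbb E\,\ell\big(f(s_1),\dots,f(s_H);\,a_1,r_1,\dots,a_H,r_H\big),\qquad R_\ell^*=\inf_fR_\ell(f).$$

A *decoder* consists of arbitrary maps from each $C_h$ to distributions on $[K]$. It turns $f$ into a policy $\pi_f$. A loss and a decoder are *Fisher consistent* if, in every MDP, every minimizer of $R_\ell$ has $\operatorname{Reg}(\pi_f)=0$.

### 2.3 Convex Loss Functions

A loss is *convex* if it is jointly convex in the $H$ scores for all fixed actions and rewards. Sums of convex one-step or multi-step losses are special cases. Importance weights are allowed, since the exploration probabilities are known constants.

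## 3. Inconsistency of Convex Loss Functions

We first state our assumption, then the impossibility theorem and its consequences, and finally the matching positive results. All proofs are in the supplementary materials.

### 3.1 Bounded-minimizers Assumption

Fisher consistency is vacuous for a risk that has no minimizer. We use the following condition.

**Assumption 1.** In every finite MDP whose rewards are Bernoulli with means in $(0,1)$, the set of minimizers of $R_\ell$ is nonempty and bounded.

Every convex loss satisfies this condition when the sets $C_h$ are compact. Scores may still diverge as rewards become deterministic, as they do for logistic losses. Invariance under shifting logits can be removed by taking $C_h$ to be a sum-zero subspace.

### 3.2 Collisions

**Definition 1.** A score function has a *collision* if it gives the same score to two initial states that have no optimal action in common.

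A collision defeats every decoder, even one chosen with knowledge of the MDP.

**Theorem 1 (Inconsistency).** *For every convex loss satisfying Assumption 1, there is a countable MDP with Bernoulli rewards in which a bounded minimizer of $R_\ell$ has a collision. Hence the loss is not Fisher consistent with any decoder.*

**Remark.** The proof uses states that have several predecessors, although the probability of visiting one can be made arbitrarily small. The theorem therefore makes no claim about scores that depend on the whole history.

The obstruction comes from a second-stage state with value $\max(q,1/2)$, where $q$ is the mean reward of a risky action. In outline, the argument has three steps.

1. Without collisions, a linear functional of the subgradients at a tied initial state must recover the values of its successors.
2. By changing the mixture of a successor's predecessors together with $q$, we can move its score so that the movement affects no predecessor's loss to first order. The functional must then register changes in value through the observed reward.
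3. Its dependence on that reward must therefore jump at $q=1/2$. Convexity forbids the jump.

Holding subgradients fixed while changing probabilities is a technique from lower bounds on convex calibration dimension (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). The second step is a version of the envelope identity (Milgrom & Segal, 2002) that holds for infinitely many objectives at once.

The failure is also visible on finite MDPs.

**Corollary 1 (No excess risk bound).** *For every convex loss satisfying Assumption 1, there are $c>0$ and a sequence of finite MDPs with score functions $f_k$ such that $R_\ell(f_k)-R_\ell^*\to0$, while $\operatorname{Reg}(\pi_{f_k})\ge c$ under every decoder.*

**Corollary 2 (Bias floor).** *Fix $H,K,d$, compact convex sets $C_h$, a constant $B$, and a nondecreasing function $\zeta$ with $\zeta(x)\to0$ as $x\downarrow0$. There is $\varepsilon_0>0$ with the following property. If a convex loss is $B$-Lipschitz on $\prod_hC_h$ and, with some decoder, satisfies*
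$$\operatorname{Reg}(\pi_f)\le\varepsilon+\zeta\big(R_\ell(f)-R_\ell^*\big)$$
*for all finite MDPs and all $f$, then $\varepsilon\ge\varepsilon_0$.*

### 3.3 Sharpness

Let each $C_h$ be the probability simplex on $[K]$, decoded by the identity. For scores $p_1,\dots,p_H$ and $\tau\ge0$, define
$$W_{H+1}=0,\qquad W_h=K\,p_h(a_h)\,(r_h+W_{h+1})-\tfrac\tau2|p_h|^2 .$$
This is the per-decision importance sampling estimate (Precup et al., 2000) of a regularized value (Geist et al., 2019). For $\Lambda\ge1$, let $\ell_{\tau,\Lambda}=-\sum_h\Lambda^{h-1}W_h$, plus a constant that makes it nonnegative on $\prod_hC_h$.

**Theorem 2 (Sharpness).** *In every MDP and for every $f$,*
$$\operatorname{Reg}(\pi_f)\le\tfrac{\tau H}{2}+R_{\ell_{\tau,\Lambda}}(f)-R^*_{\ell_{\tau,\Lambda}}.$$
*In particular, $\ell_{0,\Lambda}$ is Fisher consistent. For every $\tau>0$, the loss $\ell_{\tau,\Lambda}$ is strongly convex on $\prod_hC_h$ once $\Lambda$ exceeds a constant depending only on $\tau,H,K$.*

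Thus $K$ outputs suffice for exact consistency without convexity, and for arbitrarily small bias with convexity. By Corollary 2, the Lipschitz constants of these convex losses must diverge as $\tau\to0$.

## 4. Conclusion

Optimal control cannot be reduced exactly to minimizing a convex per-trajectory loss of finite-dimensional state scores with bounded minimizers. Every such loss has positive worst-case bias, although the infimum of that bias over losses is zero. An exact method must leave this framework, for example through non-convexity, a saddle point, several samples per term, or a sequence of objectives.

---

# Supplementary Materials

Besides elementary convex analysis, we use four standard facts about Euclidean spaces.

- **(F1) Minimax.** A continuous convex-concave function on a product of compact convex sets has saddle points. They form the product of the two players' optimal sets, which are compact and convex. If the function depends continuously on a parameter, these sets have closed graph.
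- **(F2) Generic continuity** (Fort, 1951). An upper semicontinuous map with nonempty compact values, defined on a nonempty locally compact metric space, is Hausdorff continuous at some point.
- **(F3) Differential inclusions** (Aubin & Cellina, 1984). A bounded inclusion with closed graph and nonempty convex values has a local Lipschitz solution from any interior initial point. If its right side is the continuous image of a compact-valued control map with closed graph, a measurable control realizes the solution. A compact subset of a product has a Borel selection over its projection.
- **(F4) Integral functionals** (Rockafellar & Wets, 1982). For a finite measure $\mu$ and an integrable family of uniformly Lipschitz convex functions $g_\gamma$, every subgradient of $\int g_\gamma\,d\mu$ is the integral of a measurable selection of subgradients of the $g_\gamma$.

## A. Reduction to Weighted Networks

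Let $Q=[1/4,3/4]$ and $A(q)=\max(q,1/2)-5/8$.

A *network* is a countable bipartite graph with *parents* $i$, *children* $j$, summable edge weights $w_{ij}\ge0$, and a parameter $q_j\in Q$ for each child. The *advantage* of parent $i$ is $\sum_jw_{ij}A(q_j)$. Vertices with no edge of positive weight are ignored.

A *regular pair* consists of convex $B$-Lipschitz functions $\ell_0,\ell_1:\mathbb R^m\times\mathbb R^n\to[1,\infty)$, together with compact convex sets $X,Y$. We require that neither function increases when its first argument is projected onto $X$ or its second onto $Y$. Put
$$L(u,v,q)=(1-q)\ell_0(u,v)+q\ell_1(u,v).$$
An *assignment* gives scores $u_i\in X$ to parents and $v_j\in Y$ to children. Its risk is $\sum_{i,j}w_{ij}L(u_i,v_j,q_j)$.

**Proposition 1.** *For every regular pair, some network has a minimizing assignment in which two parents have equal scores and advantages of strictly opposite signs.*

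We prove this in Section D. The next lemma transfers it to MDPs.

**Lemma 1.** *Let $\ell$ be a convex loss satisfying Assumption 1. For every sufficiently small $\delta>0$ there is a regular pair such that each network of total weight one yields an MDP with the following properties.*

1. *The initial states are the parents, with probabilities $w_i=\sum_jw_{ij}$. At $i$, the optimal action value of action $1$ minus that of any other action is $\delta/w_i$ times the advantage of $i$.*
2. *Every assignment extends to a bounded score function whose risk is the network risk minus $1$.*
3. *Minimizing assignments extend to minimizers of $R_\ell$.*

*Finite networks yield finite MDPs.*

*Proof.* **The MDP.** At a second-stage state with parameter $q$, action $1$ pays a Bernoulli$(q)$ reward. All other rewards in the MDP are Bernoulli$(1/2)$. Each second-stage state is followed by its own deterministic chain up to stage $H$.

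From parent $i$, action $1$ leads to child $j$ with probability $\delta w_{ij}/w_i$. With probability $1-\delta$ it leads to a state with parameter $5/8$ that is private to $i$. The other actions lead to a second private state with parameter $5/8$. Property 1 follows.

Collect the scores along a chain into $v\in C'=C_2\times\dots\times C_H$. Let $\Phi(u,v,q)$ be the expected loss given initial score $u$, first action $1$, and a chain with scores $v$ and parameter $q$. It is nonnegative, convex in $(u,v)$ and affine in $q\in[0,1]$. Define $\Phi'$ likewise, given that the first action is not $1$. Set
$$G_\delta(u)=\tfrac{1-\delta}{K}\inf_{v\in C'}\Phi(u,v,\tfrac58)+\tfrac{K-1}{K}\inf_{v\in C'}\Phi'(u,v,\tfrac58),$$
$$\bar L(u,v,q)=\tfrac\delta K\Phi(u,v,q)+G_\delta(u).$$
After the private scores are optimized, $R_\ell$ equals $\sum w_{ij}\bar L(u_i,v_j,q_j)$.

**Localization.** Apply Assumption 1 to one parent with its two private chains. A closed convex function with a nonempty bounded set of minimizers has bounded sublevel sets. This therefore holds for
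$$\tfrac1K\Phi(u,v,\tfrac58)+\tfrac{K-1}K\Phi'(u,v',\tfrac58)\quad\text{on }C_1\times C'\times C'.$$
Also $\Phi(\cdot,\cdot,q)\ge\frac25\Phi(\cdot,\cdot,\frac58)$ for $q\in Q$. Consequently:

- $G_0(u)\to\infty$ as $|u|\to\infty$ in $C_1$.
- For bounded $u\in C_1$, optimal private scores exist and are bounded, and $\Phi(u,v,q)\to\infty$ uniformly as $|v|\to\infty$ in $C'$.
- For $\delta>0$, $\bar L$ grows at least linearly on $C_1\times C'$, uniformly in $q\in Q$.

Fix $\bar u\in C_1$ and $\bar v\in C'$. Choose $R_1>|\bar u|$ so that $G_0(u)\ge G_0(\bar u)+1$ when $|u|\ge R_1$, and put $X=\{u\in C_1:|u|\le2R_1\}$. Choose $R_2>|\bar v|$ so that $\Phi(u,v,q)>\Phi(u,\bar v,q)$ when $u\in X$, $q\in Q$ and $|v|\ge R_2$, and put $Y=\{v\in C':|v|\le2R_2\}$.

As $\delta\to0$, we have $\bar L\to G_0$ uniformly on $X\times Y\times Q$. For small $\delta$, every minimizing assignment thus has $|u_i|<R_1$ and $|v_j|<R_2$. Otherwise, replacing one score by $\bar u$ or $\bar v$ would improve it.

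**The regular pair.** For $y\in\{0,1\}$, let $\ell_y^-$ be the infimal convolution of $\bar L(\cdot,\cdot,y)$ with $B_0|\cdot|$. For large $B_0$, this is a nonnegative $B_0$-Lipschitz convex minorant that agrees with $\bar L(\cdot,\cdot,y)$ on $X\times Y$. Then
$$\ell_y(u,v)=1+\ell_y^-(u,v)+B_0\operatorname{dist}(u,X)+B_0\operatorname{dist}(v,Y)$$
is a regular pair satisfying property 2.

Take a minimizing assignment, and any competitor in $C_1,C'$ that differs from it at finitely many vertices. A short segment toward the competitor stays in $X,Y$. By convexity, the competitor is no better for the losses $\ell_y^-$.

An arbitrary competitor of finite risk has $\sum w_{ij}(|u_i|+|v_j|)<\infty$, by linear growth. Dominated convergence shows that it too is no better for $\ell_y^-$, and hence no better for $\bar L$. This proves property 3. ∎

From now on, fix a regular pair. A *certificate* for an assignment chooses on every edge two subgradients
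$$(\alpha^y,\beta^y)\in\partial\ell_y(u_i,v_j),\qquad y=0,1 .$$
Write $\alpha=(1-q_j)\alpha^0+q_j\alpha^1$, and define $\beta$ likewise. The edge exerts the *force* $w_{ij}\alpha$ on its parent and $w_{ij}\beta$ on its child. A vertex is *balanced* if the forces on it sum to zero.

**Lemma 2.** *Hold some parents at fixed scores in $X$, and call the other vertices free.*

1. *An assignment with a certificate balanced at all free vertices minimizes the risk over the free scores.*
2. *On edges of positive weight, this certificate is valid for every other minimizer, and $\ell_0,\ell_1$ are affine on the set of minimizers.*
3. *Such an assignment and certificate exist.*

*Proof.* Sum the subgradient inequalities with their weights. The linear terms cancel, giving part 1. At another minimizer, every inequality with positive weight is tight. Since $0<q_j<1$, this gives part 2.

For finite networks, part 3 follows from compactness, the projection property and the sum rule. For countable networks, take a diagonal limit along finite subnetworks. Subdifferentials have closed graph, and balance passes to the limit by dominated convergence. ∎

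Given $u_0,u_1,\ldots\in X$ and a nonnegative summable sequence $\rho$, write
$$\operatorname{Opt}(\rho,q)=\operatorname*{arg\,min}_{v\in Y}\sum_i\rho_iL(u_i,v,q).$$

## B. A Universal Network

We build a network to which new parts can be attached without moving any existing score. It has distinguished parents $0,1,2,\ldots$, called *anchors*.

A *module* $\gamma$ is a finite network with weights $M_e>0$ and real *offsets* $o_e$ on its edges. One parent is the *root*. It has at least one edge, and all its edges have offset zero. Some other parents are labelled as anchors. The remaining vertices, including all children, are *internal*. With $L_e$ the value of $L$ on edge $e$, the cost of the module is
$$\sum_eM_e(L_e-o_e)_+=\max_{0\le w_e\le M_e}\ \sum_ew_e(L_e-o_e).\tag{1}$$
Since $L\ge1$, an edge with offset zero has maximizing weight $w_e=M_e$.

Given anchor scores $u_0,u_1,\ldots$, let $g_\gamma(u)$ be the least cost with root score $u$. Let $a_\gamma$ be the advantage of the root. The function $g_\gamma$ is convex, and its Lipschitz constant is at most $B$ times the total weight at the root. By scaling weights and identifying roots, any finite positive combination of pairs $(g_\gamma,a_\gamma)$ comes from a single module.

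We will use the following observation.

**(S)** *Suppose that, at given scores, the weights $w_e$ attain the maximum in (1) and a certificate is balanced at the internal vertices. Then the force on the root is a subgradient of $g_\gamma$ at the root's score.*

Indeed, at any other scores the cost is at least $\sum_ew_e(L_e-o_e)$. Applying the subgradient inequalities leaves only the root's linear term.

A *mixture* is a pair
$$(G,a)=\int\big(g_\gamma-g_\gamma(u_0),\ a_\gamma\big)\,d\mu(\gamma),$$
where $\mu$ is a finite Borel measure on modules of total root weight one. Mixtures form a convex cone.

**Lemma 3.** *There are anchor scores $u_0,u_1,\ldots\in X$ and a linear subspace $\mathcal A\subseteq\mathbb R^m\times\mathbb R$ such that:*

*(a) For every $(\alpha,a)\in\mathcal A$, some mixture $(G,a)$ satisfies $G(u_i)\ge\langle\alpha,u_i-u_0\rangle$ for all $i$.*

*(b) If $\rho$ is positive and summable, $q\in Q$ and $v\in\operatorname{Opt}(\rho,q)$, there are $(\alpha^y,\beta^y)\in\partial\ell_y(u_0,v)$ with*
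$$(\alpha,A(q))\in\mathcal A,\qquad|\beta|\le B\sum_{i\ge1}\rho_i/\rho_0 .$$

*(c) If a mixture $(G,a)$ has $a\ne0$ and $G(u_i)\ge0$ for all $i$, then some network has a minimizer in which a parent has score $u_0$ and advantage of the same sign as $a$.*

*Proof.* **Construction.** List the modules with rational data as $\gamma_1,\gamma_2,\ldots$, so that each occurs infinitely often and $\gamma_k$ uses only anchors below $k$. Let $|\gamma_k|=\sum_eM_e$. Choose masses $m_k>0$ decreasing so quickly that
$$2\sum_{k\ge1}m_k|\gamma_k|\le\tfrac12,\qquad2\sum_{l>k}m_l|\gamma_l|\le m_k/k .$$

Join anchor $0$ to two private children with parameters $1/4$ and $3/4$, using weights $1-t$ and $t$. At step $k$, attach two copies of $\gamma_k$, with weights scaled by $m_k$. The root of the first copy becomes anchor $k$. The second copy is *spare*: nothing is later attached to its root or internal vertices.

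Stop after $N$ steps and minimize the total cost. By (1), this is a saddle problem in the scores and weights. The advantage of anchor $0$ is within $1/16$ of $(2t-1)/8$, so it is negative at $t=0$ and positive at $t=1$.

By (F1), the optimal weights form a convex set with closed graph in $t$. The values of $t$ admitting a nonpositive advantage, and those admitting a nonnegative one, are two nonempty closed sets covering $[0,1]$. They intersect. By convexity, some $t$ has optimal weights for which the advantage is zero.

Choose a corresponding saddle point and a balanced certificate. Let $N\to\infty$ along a subsequence on which $t$ and all scores, weights and subgradients converge. In the limiting network every vertex is balanced, anchor $0$ has advantage zero, and the weights in each copy attain the maximum in (1). This defines the anchor scores.

Call each copy a *piece*, and count the two private children as one more piece. Let $\alpha_P$ and $a_P$ be the contributions of piece $P$ to the force on anchor $0$ and to its advantage. Then
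$$\sum_P(\alpha_P,a_P)=0.\tag{2}$$
Define $\mathcal A$ as the span of the vectors $(\alpha_P,a_P)$.

**Part (a).** View each piece that has positive weight at anchor $0$ as a module rooted there, using its actual positive weights and zero offsets. Its old root is an anchor in a first copy and internal in a spare copy. By (S), $\alpha_P$ is a subgradient of this module's function at $u_0$.

Write $(\alpha,a)$ as a finite linear combination of the $(\alpha_P,a_P)$. Add a multiple of (2) to make all coefficients nonnegative. They remain bounded, so the corresponding combination of modules is the required mixture.

**Part (b).** Take rational modules with one child and zero offsets. Let the child's parameter tend to $q$, its weight to the root tend to zero, and its weights to the anchors tend to $\rho$ in $\ell^1$. In a copy of each module, the edge to anchor $0$ has its pair $(\alpha,A(q_j))$ in $\mathcal A$.

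A diagonal limit gives a certificate balanced at the child for $(\rho,q)$, with $(\alpha,A(q))\in\mathcal A$. By Lemma 2 it is valid at $v$. Balance gives the bound on $\beta$.

**Part (c).** Consider the first copy of $\gamma_k$. Later copies exert a total force of at most $Bm_k/k$ on its root. By balance and (S), $g_{\gamma_k}$ has a subgradient of norm at most $B/k$ at $u_k$. Since each rational module occurs infinitely often,
$$\inf_ig_\gamma(u_i)=\min_Xg_\gamma$$
for every rational $\gamma$. Up to constants, the function of any mixture is a uniform limit on $X$ of such functions. Thus $\inf_iG(u_i)=\min_XG$. As $G(u_0)=0$, the point $u_0$ minimizes $G$ on $X$, and therefore on $\mathbb R^m$.

By (F4), $(0,a)=\int(\alpha_\gamma,a_\gamma)\,d\mu$ with $\alpha_\gamma\in\partial g_\gamma(u_0)$. The mean of a finite-dimensional random vector lies in the convex hull of its values. Hence a single module $\gamma$ has advantage $a$ and is minimized at root score $u_0$.

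Apply (F1) to its cost. We obtain weights $w_e$, and internal scores which together with root score $u_0$ minimize $\sum_ew_eL_e$ with the anchors held fixed. It remains to attach this weighted network to the universal one.

Approximate it by rational modules on the same graph, with zero offsets, and consider their spare copies. These are balanced at the root and at all internal vertices. Along a subsequence their scores and certificates converge. By Lemma 2, the limiting certificate is valid for our chosen scores on all edges of positive weight.

Let $b_k$ be the vector of forces that the approximating spare copy $k$ exerts on the finitely many anchors involved, divided by $m_k$. Let $b$ be the limit of these vectors. Finite-dimensional subspaces are closed, so $b=\sum_kt_kb_k$ for finitely many coefficients $t_k$.

Attach the new network with weights $\epsilon w_e$, and rescale spare copy $k$ from mass $m_k$ to $m_k-\epsilon t_k$. For small $\epsilon>0$ these masses are positive. The changes in force cancel at every anchor, and all other vertices are balanced. By Lemma 2 the assignment is a minimizer. The new root has score $u_0$ and advantage $\epsilon a$. ∎

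## C. A Simultaneous Envelope Identity

Put $s_i(v)=\ell_1(u_i,v)-\ell_0(u_i,v)$, the derivative of $L(u_i,v,q)$ in $q$. Let $\mathcal P$ be the set of strictly positive summable sequences, with the $\ell^1$ metric. Let $e_i$ denote the $i$-th unit sequence.

**Lemma 4.** *Let $\mathcal O\subseteq\mathcal P\times(1/4,3/4)$ be nonempty and open. There are $q_0<q_1$, a finite index set $I$, a constant $M$, and a measurable path $v:[q_0,q_1]\to Y$ such that:*

*(a) For each $q$, we have $v(q)\in\operatorname{Opt}(\rho,q)$ for some $\rho$ with $(\rho,q)\in\mathcal O$.*

*(b) For each $q$ and $i$, we have $v(q)\in\operatorname{Opt}(e_i+\theta,q)$ for some $\theta\in[0,M]^I$.*

*(c) For every $i$,*
$$L(u_i,v(q_1),q_1)-L(u_i,v(q_0),q_0)=\int_{q_0}^{q_1}s_i(v(q))\,dq .$$

*Proof.* **Step 1: finitely many anchors control the rest.** Consider one child joined to the fixed anchors with weights $\rho$. Let $\mathcal B(\rho,q)$ be the set of sequences $(\beta_i)$ arising from certificates balanced at the child. It is nonempty by Lemma 2. Its entries are bounded by $B$, and it has closed graph under coordinatewise convergence.

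Let $r(\rho,q)$ be the least dimension spanned by a sequence in $\mathcal B(\rho,q)$. Choose $(\rho^\circ,q^\circ)\in\mathcal O$ at which this integer takes its largest value $r\le n$.

Suppose $r\ge1$. We claim that there are a finite set $I_0$, a number $\sigma>0$ and a neighborhood $\mathcal O'\subseteq\mathcal O$ of $(\rho^\circ,q^\circ)$ with this property: for all $(\rho,q)\in\mathcal O'$ and all sequences in $\mathcal B(\rho,q)$, the matrix $(\beta_k)_{k\in I_0}$ has $r$-th singular value at least $\sigma$. Otherwise, let $I_0$ exhaust the indices while $\sigma$ and $\mathcal O'$ shrink. A diagonal limit would be a sequence in $\mathcal B(\rho^\circ,q^\circ)$ of rank below $r$, which is impossible.

For each $(\rho,q)\in\mathcal O'$, choose a sequence of rank at most $r$. By the claim,
$$\beta_i=\sum_{k\in I_0}c_{ik}\beta_k,\qquad\|c_i\|_1\le\kappa,$$
where $\kappa\ge1$ does not depend on $i,\rho,q$. If $r=0$, this holds with $I_0=\{0\}$ and $c_i=0$. By Lemma 2,
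$$\operatorname{Opt}(\rho,q)\subseteq\operatorname{Opt}\Big(\rho+\sum_it_i(e_i-c_i),\ q\Big)\tag{3}$$
for every summable $t$ that leaves the weights nonnegative.

Put $\epsilon=\min_{k\in I_0}\rho_k^\circ/(4\kappa)$. Choose a finite $I\supseteq I_0$ with $\sum_{i\notin I}\rho_i^\circ\le\epsilon$. Choose a closed ball $\Theta\subset\mathbb R^I$ about zero and an open interval $J\ni q^\circ$ such that
$$(\rho^\circ+\theta,q)\in\mathcal O',\qquad\rho^\circ+\theta\ge\rho^\circ/2\qquad(\theta\in\Theta,\ q\in J).$$
Our path will consist of minimizers for such weights $\rho=\rho^\circ+\theta$, which gives (a). Moreover,
$$\rho-\sum_{j\notin I}\rho_j(e_j-c_j)+\epsilon(e_i-c_i)$$
equals $\epsilon e_i$ plus a uniformly bounded nonnegative vector supported on $I$. Applying (3) and dividing by $\epsilon$ gives (b).

**Step 2: a stability estimate.** Write $z(v,q)=(L(u_k,v,q))_{k\in I}$. Let $\Gamma(\theta,q)$ be the least risk for weights $\rho^\circ+\theta$. Consider the triples
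$$p=(\theta,q,z(v,q)),\qquad\theta\in\operatorname{int}\Theta,\quad q\in J,\quad v\in\operatorname{Opt}(\rho^\circ+\theta,q).$$
They form a closed subset of $\operatorname{int}\Theta\times J\times\mathbb R^I$, hence a locally compact space. For $p=(\theta,q,z)$, define
$$N(p)=\{\vartheta\in\Theta:\Gamma(\vartheta,q)=\Gamma(\theta,q)+\langle\vartheta-\theta,z\rangle\}.$$
This is the set of $\vartheta$ for which $v$ remains optimal. It is nonempty, compact and convex, and $N$ has closed graph.

By (F2), choose a continuity point $p^*=(\theta^*,q_0,z^*)$, arising from some $v^*$. Let $S$ be the span of $N(p^*)-N(p^*)$, and let $\Pi$ be the orthogonal projection onto $S^\perp$. The set $N(p^*)-N(p^*)$ contains a ball of $S$ about zero, of some radius $b>0$.

Choose a neighborhood $\mathcal W$ of $p^*$ on which each point of $N(p^*)$ is within $b/4$ of $N(p)$. For $p,p'\in\mathcal W$ and $\xi\in\mathbb R^I$, there are then $\vartheta\in N(p)$ and $\vartheta'\in N(p')$ with
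$$\langle\vartheta'-\vartheta,\xi\rangle\ge b|\xi-\Pi\xi|-\tfrac b2|\xi|\ge\tfrac b2|\xi|-b|\Pi\xi|.\tag{4}$$

Let $p,p'\in\mathcal W$ arise from $(\theta,q,v)$ and $(\theta',q',v')$, and put
$$x_i=L(u_i,v',q')-L(u_i,v,q').$$
If $v'\in\operatorname{Opt}(\omega',q')$, then $\langle\omega',x\rangle\le0$. If $v\in\operatorname{Opt}(\omega,q)$, then $\langle\omega,x\rangle\ge(q'-q)\langle\omega,s(v')-s(v)\rangle$. Subtracting gives
$$\langle\omega'-\omega,x\rangle\le2B\|\omega\|_1\,|q'-q|\,|v'-v|.\tag{5}$$

First use (5) with the weights $\rho^\circ+\vartheta$ and $\rho^\circ+\vartheta'$ supplied by (4) for $\xi=x_I$. This bounds $|x_I|$ by $2|\Pi x_I|$ plus a constant times $|q'-q||v'-v|$.

Next use (5) with $\omega=\rho^\circ+\theta$ and $\omega'=\rho^\circ+\theta'\pm t(e_i-c_i)$, where $c_i$ is chosen for $(\rho^\circ+\theta',q')$. By (3), both signs are allowed for a small $t>0$ depending only on $i$. This bounds $|x_i|$ in terms of $|x_I|$ and $|q'-q||v'-v|$. Altogether,
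$$|x_i|\le D_i\big(|\Pi x_I|+|q'-q|\,|v'-v|\big),\tag{6}$$
with $D_i$ independent of $p,p'\in\mathcal W$.

**Step 3: prescribing $\Pi z$.** Choose $R>0$ so that the closed ball of radius $R$ about $\theta^*$ lies in $\operatorname{int}\Theta$. For $T\in S^\perp$, consider the saddle problem
$$\min_{v\in Y}\ \max_{\eta\in S^\perp,\ |\eta|\le R}\ \sum_i(\rho^\circ+\theta^*+\eta)_iL(u_i,v,q)-\langle\eta,T\rangle .$$
Let $\mathcal V(T,q)$ be its set of optimal $v$. By (F1) and Lemma 2, this set is compact and convex, and $z(\cdot,q)$ and $s_I$ are affine on it.

At $(T,q)=(\Pi z^*,q_0)$, the pair $(v^*,0)$ is a saddle point. Any optimal $\eta$ therefore has $\theta^*+\eta\in N(p^*)$. Thus $\eta\in S\cap S^\perp=\{0\}$.

Since $\eta=0$ is an interior maximizer, every optimal $v$ has $\Pi z(v,q_0)=\Pi z^*$. Apply (6) to $v^*$ and points near it on the segment toward $v$. It shows that $z(\cdot,q_0)$ is constant on the initial part of that segment. Since this map is affine, $z(v,q_0)=z^*$.

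By compactness and closed graph, for $(T,q)$ near $(\Pi z^*,q_0)$ every saddle point has $|\eta|<R$ and $(\theta^*+\eta,q,z(v,q))\in\mathcal W$. The first of these conditions gives $\Pi z(v,q)=T$.

**Step 4: the path.** By (F3), the inclusion
$$\dot T(q)\in\{\Pi s_I(v):v\in\mathcal V(T(q),q)\},\qquad T(q_0)=\Pi z^*,$$
has a Lipschitz solution on some $[q_0,q_1]$ that stays in this neighborhood. Choose a measurable $v(q)\in\mathcal V(T(q),q)$ with $\dot T(q)=\Pi s_I(v(q))$ almost everywhere.

Put $y_i(q)=L(u_i,v(q),q)$. For $v=v(q)$ and $v'=v(q')$, the quantities in (6) are
$$x_i=y_i(q')-y_i(q)-(q'-q)s_i(v(q)),$$
$$\Pi x_I=T(q')-T(q)-(q'-q)\Pi s_I(v(q)).$$
Hence each $y_i$ is Lipschitz.

The graph of $v$ has only countably many isolated points. So for almost every $q$, the function $y_i$ is differentiable at $q$, we have $\Pi x_I=o(|q'-q|)$, and some sequence $q'\to q$ with $q'\ne q$ has $v(q')\to v(q)$. Along that sequence, (6) gives $x_i=o(|q'-q|)$. Thus $\dot y_i(q)=s_i(v(q))$ almost everywhere. Integrating proves (c). ∎

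## D. Proof of Theorems and Corollaries

### D.1 Proof of Proposition 1

Suppose the proposition is false. Take the anchors and the subspace $\mathcal A$ from Lemma 3.

**Step 1: a functional that recovers advantages.** Call a sequence $(\varphi_i)$ *negligible* if some mixture $(G,0)$ satisfies $|\varphi_i|\le G(u_i)$ for all $i$. Negligible sequences form a vector space. So does
$$\mathcal K=\{\alpha\in\mathbb R^m:(\langle\alpha,u_i-u_0\rangle)_i\text{ is negligible}\}.$$

We will use the following fact.

**(N)** *If $(G,a)$ is a mixture, $(\alpha,a)\in\mathcal A$, and the gaps $G(u_i)-\langle\alpha,u_i-u_0\rangle$ are nonnegative, then these gaps are negligible.*

To see this, apply Lemma 3(a) to $(-\alpha,-a)$, obtaining a mixture $(G',-a)$. The mixture $(G+G',0)$ dominates the gaps.

Now suppose $(\alpha,a)\in\mathcal A$ and $\alpha\in\mathcal K$. Lemma 3(a) gives mixtures $(G_\pm,\pm a)$ with $G_\pm(u_i)\ge\pm\langle\alpha,u_i-u_0\rangle$. Add to each a mixture witnessing $\alpha\in\mathcal K$. Both sums are nonnegative on the anchors.

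If $a\ne0$, Lemma 3(c) gives two networks with minimizers in which score $u_0$ occurs with opposite advantages. Their disjoint union would prove the proposition. Hence $a=0$.

It follows that $(0,1)\notin\mathcal A+(\mathcal K\times\{0\})$. There is therefore $\lambda\in\mathbb R^m$ such that
$$\langle\lambda,\alpha\rangle=a\quad\text{for }(\alpha,a)\in\mathcal A,\qquad\lambda\perp\mathcal K.\tag{7}$$

**Step 2: the functional recovers the slope of $A$.** Fix $0<\epsilon<1/4$. Apply Lemma 4 to the open set given by
$$\sum_{i\ge1}\rho_i<\epsilon\rho_0,\qquad\tfrac12<q<\tfrac12+\epsilon .$$
By Lemma 3(b), we can choose $(\alpha^y(q),\beta^y(q))\in\partial\ell_y(u_0,v(q))$ with
$$(\alpha(q),A(q))\in\mathcal A,\qquad|\beta(q)|\le B\epsilon.\tag{8}$$
These conditions define a compact set, so the choice can be made measurable.

Let $\gamma(q)$ be the following module. It has one child, with parameter $q$, joined to the root with weight $1$. The child is joined to each anchor $k\in I$ with weight $M$ and offset $L(u_k,v(q),q)$.

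For root score $u_i$ and any child score $v'$, take $\theta$ from Lemma 4(b). The cost is at least
$$L(u_i,v',q)+\sum_{k\in I}\theta_k\big[L(u_k,v',q)-L(u_k,v(q),q)\big]\ge L(u_i,v(q),q),$$
with equality at $v'=v(q)$. Thus $g_{\gamma(q)}(u_i)=L(u_i,v(q),q)$ for every $i$.

Define the nonnegative quantities
$$d_i^y(q)=\ell_y(u_i,v(q))-\ell_y(u_0,v(q))-\langle\alpha^y(q),u_i-u_0\rangle,$$
$$d_i(q)=(1-q)d_i^0(q)+q\,d_i^1(q).$$
Apply (N) to $\gamma(q_0)$, to $\gamma(q_1)$, and to the integral of $\gamma(q)$ over $[q_0,q_1]$. It shows that $d_i(q_0)$, $d_i(q_1)$ and $\int d_i(q)\,dq$ are negligible. Since $|d_i^1-d_i^0|\le4d_i$, so is $\int(d_i^1-d_i^0)\,dq$.

Subtract the identity in Lemma 4(c) for index $0$ from that for index $i$:
$$\Big\langle\alpha(q_1)-\alpha(q_0)-\int_{q_0}^{q_1}(\alpha^1-\alpha^0)\,dq,\ u_i-u_0\Big\rangle=d_i(q_0)-d_i(q_1)+\int_{q_0}^{q_1}(d_i^1-d_i^0)\,dq .$$
The right side is negligible, so the first vector on the left lies in $\mathcal K$. By (7) and (8),
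$$A(q_1)-A(q_0)=\int_{q_0}^{q_1}\langle\lambda,\alpha^1(q)-\alpha^0(q)\rangle\,dq .$$
As $A$ has slope $1$ here, the integrand is at least $1$ at some point. Repeat the argument on $(\frac12-\epsilon,\frac12)$, where $A$ has slope $0$. There the integrand is at most $0$ at some point.

Let $\epsilon\to0$ and pass to convergent subsequences at these points. We obtain $v_\pm\in Y$ and $(\alpha^y_\pm,\beta^y_\pm)\in\partial\ell_y(u_0,v_\pm)$ with
$$\beta^0_\pm+\beta^1_\pm=0,\qquad\Big(\tfrac12(\alpha^0_\pm+\alpha^1_\pm),\ A(\tfrac12)\Big)\in\mathcal A.\tag{9}$$
Moreover, the vector $\Delta=(\alpha^1_+-\alpha^0_+)-(\alpha^1_--\alpha^0_-)$ satisfies
$$\langle\lambda,\Delta\rangle\ge1.\tag{10}$$

**Step 3: convexity forbids this jump.** By (9), both $v_+$ and $v_-$ minimize $L(u_0,\cdot,\frac12)$. By Lemma 2, all four subgradients are valid at $(u_0,v_+)$.

Consider the module $\gamma$ with one child of parameter $\frac12$, joined with unit weights and zero offsets to the root and to anchor $0$. Give the root score $u_0$ and the child score $v_+$.

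On the root's edge, use the subgradient marked $+$ for $\ell_1$ and the one marked $-$ for $\ell_0$. On the other edge, make the opposite choices. The child is balanced by (9), and it stays balanced if the two edges exchange their choices. By (S),
$$\bar\alpha\pm\tfrac14\Delta\in\partial g_\gamma(u_0),\qquad\bar\alpha=\tfrac14(\alpha^0_++\alpha^1_++\alpha^0_-+\alpha^1_-).$$
Consequently,
$$g_\gamma(u_i)-g_\gamma(u_0)-\langle\bar\alpha,u_i-u_0\rangle\ge\tfrac14|\langle\Delta,u_i-u_0\rangle| .$$
By (9) we have $(\bar\alpha,A(\frac12))\in\mathcal A$, so (N) makes the left side negligible. Hence $\Delta\in\mathcal K$, and (7) gives $\langle\lambda,\Delta\rangle=0$. This contradicts (10). ∎

### D.2 Proof of Theorems

**Theorem 1.** Take the regular pair from Lemma 1 and the network from Proposition 1, normalized to total weight one. Its minimizing assignment extends to a bounded minimizer of $R_\ell$.

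Two initial states have the same score. At one, action $1$ is the only optimal action. At the other, it is strictly suboptimal. This is a collision. The probability of visiting a state with several predecessors is at most $\delta$. ∎

**Theorem 2.** Let $V^\pi_{\tau,h}(s)$ be the value of $\pi$ from state $s$ at stage $h$, when $\frac\tau2|\pi(\cdot\mid s_k)|^2$ is subtracted from the reward at each stage $k$. Backward induction gives
$$\mathbb E[W_h\mid s_h]=V^{\pi_f}_{\tau,h}(s_h).$$
By dynamic programming, one Markov policy attains the optimal values $V^*_{\tau,h}$ at all states simultaneously. The excess risk is therefore
$$\sum_h\Lambda^{h-1}\,\mathbb E\big[V^*_{\tau,h}(s_h)-V^{\pi_f}_{\tau,h}(s_h)\big],$$
and every term is nonnegative. The total penalty of any policy lies in $[0,\tau H/2]$, so the first term is at least $\operatorname{Reg}(\pi_f)-\tau H/2$. This proves the bound.

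Now let $\tau>0$. Let $b$ bound the operator norms of the Hessians of all $W_h$ on the product of simplices, over all actions and rewards. The function $W_h$ depends only on $p_h,\dots,p_H$, and its Hessian block in $p_h$ is $-\tau I$. For any direction $\xi$,
$$-\xi^\top\nabla^2W_h\,\xi\ge\tau|\xi_h|^2-2b|\xi_h||\xi_{>h}|-b|\xi_{>h}|^2\ge\tfrac\tau2|\xi_h|^2-c|\xi_{>h}|^2,$$
where $c=b+2b^2/\tau$. Sum with weights $\Lambda^{h-1}$. The coefficient of $|\xi_h|^2$ is at least
$$\Lambda^{h-1}\Big(\frac\tau2-\frac c{\Lambda-1}\Big),$$
which is at least $\tau/4$ when $\Lambda\ge1+4c/\tau$. The loss is thus strongly convex on $\prod_hC_h$. Being Lipschitz there, it also has a nonnegative finite convex extension to the whole space. ∎

### D.3 Proof of Corollaries

**Corollary 1.** Restrict the network used for Theorem 1 to increasing finite sets of edges that exhaust it. Normalize the weights and keep the assignment. Since $L$ is bounded on $X\times Y\times Q$, the network risks converge uniformly over assignments. By Lemma 1, the excess risks in the corresponding finite MDPs tend to zero.

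Eventually the two colliding states have probabilities at least some $p>0$, and action gaps of opposite signs and size at least some $g>0$. Any decoder chooses action $1$ with the same probability at both states. Its regret is therefore at least $pg$. ∎

**Corollary 2.** Suppose that losses $\ell^{(k)}$ satisfy the bound with biases $\varepsilon_k\to0$. Restrict attention to binary rewards, so there are finitely many action and reward sequences. For each sequence, subtract a constant so that the loss has minimum zero on $\prod_hC_h$. Excess risks are unchanged.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $\prod_hC_h$ to a convex Lipschitz loss $\ell$. It has a nonnegative finite convex extension and satisfies Assumption 1.

Take $c$ from Corollary 1 for $\ell$, and choose $x>0$ with $\zeta(x)<c/2$. The proof of that corollary gives a finite MDP with binary rewards and a score function whose excess $\ell$-risk is below $x$, while its regret is at least $c$ under every decoder. For large $k$ in the subsequence, its excess $\ell^{(k)}$-risk is also below $x$. The assumed bound gives $c\le\varepsilon_k+c/2$, a contradiction. ∎
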